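\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\opt}{opt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\rpm}{\mathrm{r.p.m.}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Necessary conditions for adverse control problems with any number of alternating players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study adverse control problems in which $N$ players choose open-loop controls in turn, each knowing the earlier choices, and alternately minimize and maximize a terminal payoff. The control sets are compact, the data are Lipschitz in the state, and only the first player has endpoint constraints. We show that Warga's hyperrelaxation can be iterated, and that every solution of the hyperrelaxed problem satisfies a pointwise minimum principle expressed by relaxed derivatives. The principle has the form $\min\E\max\E\min\cdots$: although the problem is deterministic, a conditional expectation separates each player from the next. For every $N$, examples with a polynomial payoff show that all these expectations are needed. Letting the number of moves tend to infinity, we treat two-player games in which the maximizer sees the opposing control a fixed time ahead, and obtain a random play that attains the value and satisfies analogous conditions.
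\end{abstract}

\section{Introduction}

Let $N\ge2$ players act on the control system
\[
\hat y(t)=\hat b+\int_0^t\hat f(s,\hat y(s),u_1(s),\dots,u_N(s))\,ds .
\]
Player $i$ selects the whole function $u_i(.)$, knowing $u_1(.),\dots,u_{i-1}(.)$. Odd players want the payoff $\hat h(\hat y(1))$ to be small and even players want it to be large. A choice of the first player is therefore worth
\[
w_1(u_1)=\sup_{u_2(.)}\ \inf_{u_3(.)}\ \sup_{u_4(.)}\cdots\ \hat h(\hat y(1)).
\]
The first player either minimizes $w_1$, or minimizes another cost subject to $w_1\le0$ and to an endpoint constraint of his own.

For $N=2$ this is an adverse control problem in the usual sense. The case $N=3$ describes a plan which is attacked and then repaired. Since $\hat f$ may be discontinuous in time, the model also contains the games in which two opponents fix their controls piece by piece in a prescribed order.

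The two-player theory is due to Warga \cite{W72}. He introduced hyperrelaxed controls, which let the second player react to the current value of a chattering control, and proved a pointwise minimum principle for smooth data. His multiplier includes a measure $\omega$ on the best replies, and his Hamiltonian is the $\omega$-average of the maximized Hamiltonians of these replies. Lipschitz data are treated by derivate containers in \cite{W91}, with a weaker minimum condition. Palladino \cite{P} formulates the pointwise condition for Lipschitz data in terms of relaxed derivatives, which are limits of derivatives of mollified data. Minimax problems in which the opponent picks a parameter are studied in \cite{V,BP,Sc}. All these results concern a single alternation, and we know of no pointwise principle for more.

Here we ask what becomes of the principle when the adversary is answered in turn. For three players, theorem \ref{thm:main} says that an optimal control of the first player solves, at almost every time $t$,
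\begin{equation}\label{eq:three}
\min_{u_1}\int\Big[\max_{u_2}\int\Big[\min_{u_3}\ \hat k(t)\hat f(t,\hat y(t),u_1,u_2,u_3)\Big]d\omega_2\Big]d\omega_1 .
\end{equation}
The measure $\omega_1$ selects a best reply of player two together with a measure $\omega_2$. The latter selects a best reply of player three, with its trajectory $\hat y$ and an adjoint arc $\hat k$. The replies solve the two inner problems in \eqref{eq:three}. The same pattern holds for every $N$, for Lipschitz data and, in the hyperrelaxed problem, with constraints on the first player. The direct analogue of Warga's Hamiltonian, with one average in front of $\max_{u_2}\min_{u_3}$, gives a false principle (section \ref{sec:ex}). Theorem \ref{thm:preview} carries the conditions over to a family of games that joins adverse control to differential games.

Two difficulties appear when $N\ge3$. Warga's compact space of replies is built on a denumerable family of controls of the preceding player, whereas player three has to answer all the controls of player two. Moreover, smooth data can produce an arbitrary Lipschitz function of the final state as $w_1$ (section \ref{sec:hyper}), so that directional derivatives are not available.

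The key idea is to discretize the controls and to differentiate each continuation value only at controls which use \emph{every} grid point. At such a control the gradient is the optimized Hamiltonian of the next player. The remaining controls are reached by limits and convex combinations, and these produce the averages. This combines the classical estimate for generalized gradients of value functions \cite{GD,C} with an idea akin to Selten's trembles \cite{Se}. To keep the order of the averages in the limit we use nested distributions, as in multistage stochastic programming \cite{Pf}.

Sections 2--5 contain the notation, the problem, the hypotheses and the iterated hyperrelaxation. In sections 6--8 we define the multipliers and construct them for perturbed problems. The main theorems are proved in section 9, and section 10 gives the examples.

\section{Preliminaries and Notations}

We set $T=[0,1]$. For a compact metric space $A$, $\rpm(A)$ is the set of probability measures on $A$, which is compact and metrizable in the weak-* topology. If $\omega^j\to\omega$ in $\rpm(A)$, every point of $\operatorname{supp}\omega$ is a limit of points of $\operatorname{supp}\omega^j$. The letter $J$ denotes an infinite subset of $\mathbb N$.

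Let $P$ be a polytope and $\phi:P\to\R$ a Lipschitz function. Derivatives are taken in the affine hull of $P$. For $x\in P$, let $\partial\phi(x)$ be the convex hull of all limits of $D\phi(x_\nu)$, where $x_\nu\to x$ are points of differentiability in the \emph{relative interior} of $P$. This set is nonempty and compact.

\begin{lem}\label{lem:fermat}
Suppose that $\psi:P\to\R$ is differentiable at $x$ and that $\phi-\psi$ attains its maximum over $P$ at $x$. Then some $\xi\in\partial\phi(x)$ satisfies $(\xi-D\psi(x))(x'-x)\le0$ for all $x'\in P$. At a minimum the same holds with the opposite inequality.
\end{lem}

\begin{proof}
Given $\varepsilon>0$, all gradients of $\phi$ at relative interior points near $x$ lie within $\varepsilon$ of $\partial\phi(x)$. Integration along segments gives
\[
\phi(x_2)-\phi(x_1)\ge\min_{\xi\in\partial\phi(x)}\xi(x_2-x_1)-\varepsilon|x_2-x_1|
\]
for almost all, and hence for all, pairs $x_1,x_2\in P$ near $x$. Take $x_1=x$ and $x_2=x+\lambda(x'-x)$, and let $\lambda\downarrow0$ and then $\varepsilon\downarrow0$. By maximality, $\min_\xi(\xi-D\psi(x))(x'-x)\le0$ for every $x'\in P$. The minimax theorem provides one $\xi$ for all $x'$. For a minimum, change signs.
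\end{proof}

\section{Original Problem Statement}

Let $U_1,\dots,U_N$ be compact metric spaces. We write $U_{[i]}=U_1\times\dots\times U_i$ and $u_{[i]}=(u_1,\dots,u_i)$; $U_{[0]}$ is a single point. The symbol $\opt_i$ means $\inf$ for odd $i$ and $\sup$ for even $i$. An ordinary control of player $i$ is a measurable function $u_i:T\to U_i$. The trajectories $y(u_1)$ in $\R^n$ and $\hat y(u_{[N]})$ in $\R^m$ solve
\[
\dot y=f(t,y,u_1),\quad y(0)=b,\qquad\qquad\dot{\hat y}=\hat f(t,\hat y,u_{[N]}),\quad\hat y(0)=\hat b,
\]
with $b,\hat b$ given. As in \cite{P}, $y$ may be a part of $\hat y$. The continuation values are
\[
w_N(u_{[N]})=\hat h(\hat y(u_{[N]})(1)),\qquad w_{i-1}(u_{[i-1]})=\opt_i\{w_i(u_{[i-1]},u_i):u_i(.)\text{ ordinary}\}.
\]
We consider the problem
\[
(OP)\ \left\{\begin{array}{l}
\text{Minimize }h_0(y(u_1)(1))\text{ over ordinary controls }u_1\\
\text{such that }h_1(y(u_1)(1))=0\text{ and }w_1(u_1)\le0,
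\end{array}\right.
\]
where $h_0:\R^n\to\R$, $h_1:\R^n\to\R^r$ and $\hat h:\R^m\to\R$. We also consider the game $(OG)$ of minimizing $w_1$ without constraints. Its value is $w_0$.

\section{Assumptions}

Throughout the paper we assume that, for some constant $L$:
\begin{itemize}
\item[H1)] $f$ and $\hat f$ are measurable in $t$ and jointly continuous in the other variables;
\item[H2)] $f$ and $\hat f$ are bounded by $L$ and $L$-Lipschitz in the state;
\item[H3)] $h_0$, $h_1$ and $\hat h$ are $L$-Lipschitz.
\end{itemize}
Integrable bounds in H2) reduce to constant ones by a change of time. No convexity and no Isaacs condition is assumed.

\section{Hyperrelaxed Problems}\label{sec:hyper}

Let $X_i=L^1(T;C(U_{[i]}))$, and let $\Q_i$ be the set of measurable maps $\alpha:T\to\rpm(U_{[i]})$. We give $\Q_i$ the weak-* topology of the pairing
\[
\la g,\alpha\ra=\int_0^1dt\int g(t,u_{[i]})\,\alpha(t)(du_{[i]}),\qquad g\in X_i .
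\]
We recall from \cite{W72} that $\Q_i$ is compact and metrizable and that ordinary controls, viewed as Dirac measures, are dense in it. The pairing is jointly continuous. The trajectories $y(\sigma)$, $\sigma\in\Q_1$, and $\hat y(\alpha)$, $\alpha\in\Q_N$, obtained by averaging the velocities, depend continuously on the controls.

We regard $X_{i-1}$ as a subspace of $X_i$, and write $\opt_ig\in X_{i-1}$ for the pointwise optimum of $g\in X_i$ over $u_i\in U_i$. The marginal of $\alpha\in\Q_i$ in $\Q_{i-1}$ is denoted by $\alpha^-$. By disintegration, $\alpha^-=\beta$ means that $\alpha=\beta\otimes\pi$ for a hyperrelaxed control of player $i$, that is, a Borel map $\pi:T\times U_{[i-1]}\to\rpm(U_i)$. Define
\begin{equation}\label{eq:W}
W_N(\alpha)=\hat h(\hat y(\alpha)(1)),\qquad W_{i-1}(\beta)=\opt_i\{W_i(\alpha):\alpha\in\Q_i,\ \alpha^-=\beta\}.
\end{equation}
The hyperrelaxed problem is
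\[
(HP)\ \left\{\begin{array}{l}
\text{Minimize }h_0(y(\sigma)(1))\text{ over }\sigma\in\Q_1\\
\text{such that }h_1(y(\sigma)(1))=0\text{ and }W_1(\sigma)\le0,
\end{array}\right.
\]
and $(HG)$ is the problem of minimizing $W_1$ over $\Q_1$.

We shall also use discrete controls. Choose nonempty finite sets $U_i^j\subset U_i$, increasing in $j$, with dense union. Divide $T$ into $j$ equal cells. Let $\Q_i^j$ consist of the $\alpha\in\Q_i$ which are constant on each cell and concentrated on the grid $U_1^j\times\dots\times U_i^j$. It is a product of $j$ simplices.

The next lemma adapts to these classes the known continuity of the set of measures with a given marginal (cf.\ \cite{B}).

\begin{lem}\label{lem:lift}
Let $\beta^j\to\beta$ in $\Q_{i-1}$ along $J$, and let $\alpha^-=\beta$. Then there are $\alpha^j\to\alpha$ with $(\alpha^j)^-=\beta^j$. If the $\beta^j$ are ordinary, the $\alpha^j$ can be taken ordinary. If $\beta^j\in\Q_{i-1}^j$, we can take $\alpha^j\in\Q_i^j$.
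\end{lem}

\begin{proof}
In each of the three cases the set of limits of such sequences is closed. It is thus enough to treat $\alpha=\beta\otimes\pi$ with
\[
\pi(t,u_{[i-1]})=\sum_\nu\theta_\nu(t,u_{[i-1]})\,\delta_{v_\nu},
\]
where $(\theta_\nu)$ is a finite continuous partition of unity and $v_\nu\in\bigcup_jU_i^j$. Indeed these $\alpha$ are dense among the controls with marginal $\beta$: move the mass of a given $\pi$ to the nearest points of a fine grid, and approximate the resulting weights in $L^1(dt\,\beta(t))$ by continuous ones.

For such $\pi$ and $g\in X_i$, the function $\sum_\nu\theta_\nu\,g(\cdot,v_\nu)$ belongs to $X_{i-1}$. Hence $\beta^j\otimes\pi\to\alpha$. In the discrete case, freeze $t$ in $\theta_\nu$ at the left end of each cell; the change tends to zero uniformly. In the ordinary case $\beta^j\otimes\pi$ is the product of $\beta^j$ with a relaxed control on $U_i$. Replace the latter by an ordinary control so that the product moves by less than $1/j$.
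\end{proof}

\begin{prop}\label{prop:proper}
Each $W_i$ is continuous, the optima in \eqref{eq:W} are attained, and $W_i=w_i$ on ordinary controls. In particular $(HG)$ has a solution and has the same value as $(OG)$, and $(HP)$ has a solution if it is feasible.
\end{prop}

\begin{proof}
We argue downwards from $i=N$. Suppose that $W_i$ is continuous and extends $w_i$, and that $i$ is even; the odd case is symmetric. The supremum in \eqref{eq:W} is attained by compactness. If $\beta^j\to\beta$, cluster points of maximizers over $\beta^j$ have marginal $\beta$, so $\limsup W_{i-1}(\beta^j)\le W_{i-1}(\beta)$. Lemma \ref{lem:lift}, applied to a maximizer over $\beta$, gives $\liminf W_{i-1}(\beta^j)\ge W_{i-1}(\beta)$. If $\beta$ is ordinary, the same lemma with $\beta^j=\beta$ gives $W_{i-1}(\beta)=w_{i-1}(\beta)$.
\end{proof}

Smoothness of the data does not make $W_1$ regular when $N\ge3$. Let $U_1=U_2=U_3=[-1,1]$, let $\phi$ be any $1$-Lipschitz function, and consider
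\[
\dot x=u_1,\qquad\dot s=u_3,\qquad\dot\eta=\phi(u_2)-u_2u_3,\qquad\hat h=\eta+sx,
\]
with zero initial state. Then $w_2=\int_0^1[\phi(u_2)-|x(1)-u_2|]\,dt$, and so $w_1=\phi(x(1))$. This is a version of the max-min representation in \cite{ES}.

\section{Relaxed Derivatives and Multipliers}

As in \cite{W75,P}, let $f^j,\hat f^j,h_0^j,h_1^j,\hat h^j$ be the convolutions of the data, in the state variable, with a smooth even probability density supported in the ball of radius $1/j$. They satisfy H1)--H3) and differ from the data by at most $L/j$. By Gronwall's lemma, their trajectories $y^j(\sigma)$ and $\hat y^j(\alpha)$ are within $Le^L/j$ of $y(\sigma)$ and $\hat y(\alpha)$. Put
\[
\hat Z^j(\alpha)(t)=I+\int_t^1\hat Z^j(\alpha)(s)\,\partial_x\hat f^j(s,\hat y^j(\alpha)(s),\alpha(s))\,ds,
\]
\[
\hat k^j(\alpha)=\partial_x\hat h^j(\hat y^j(\alpha)(1))\,\hat Z^j(\alpha),
\]
and define $Z^j(\sigma)$ in the same way from $f^j$. These arcs depend continuously on the controls. The classical formula for the first variation reads
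\begin{equation}\label{eq:var}
\frac{d}{d\lambda}\Big|_{0^+}\hat h^j\big(\hat y^j(\alpha+\lambda(\alpha'-\alpha))(1)\big)=\big\la\hat k^j(\alpha)\hat f^j(\cdot,\hat y^j(\alpha),\cdot),\alpha'-\alpha\big\ra,
\end{equation}
and similarly for $h_0^j$ and $h_1^j$. All the $\hat k^j(\alpha)$ lie in the compact set $K\subset C(T;\R^m)$ of arcs bounded by $Le^L$ with Lipschitz constant $L^2e^L$.

We call $\hat k$ a \emph{relaxed adjoint arc} of $\alpha\in\Q_N$ if $\alpha^j\to\alpha$ and $\hat k^j(\alpha^j)\to\hat k$ along some $J$, for some $\alpha^j\in\Q_N$. The set of such pairs $(\alpha,\hat k)$ is closed. If $\partial_x\hat h$ and $\partial_x\hat f(t,\cdot,\cdot)$ exist and are continuous, the only relaxed adjoint arc is the classical one.

Define compact metrizable spaces by
\[
\Omega_N=\Q_N\times K,\qquad\Omega_i=\Q_i\times\rpm(\Omega_{i+1})\quad(1\le i<N).
\]
We call the first component of $z\in\Omega_i$ its \emph{control}. The Hamiltonians $H_i:\Omega_i\to X_i$ are
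\begin{equation}\label{eq:H}
\begin{aligned}
H_N(\alpha,\hat k)(t,u_{[N]})&=\hat k(t)\hat f(t,\hat y(\alpha)(t),u_{[N]}),\\
H_{i-1}(\beta,\omega)&=\int\opt_iH_i(z)\,\omega(dz).
\end{aligned}
\end{equation}
By induction, $H_i(z)(t,u_{[i]})$ is bounded by $L^2e^L$, measurable in $t$ and jointly continuous in $(z,u_{[i]})$. Hence the maps $H_i$ are continuous.

\begin{defn}\label{def:mult}
The sets $\M_i\subset\Omega_i$ of \emph{multipliers} are defined downwards. A pair $(\alpha,\hat k)$ is in $\M_N$ if $\hat k$ is a relaxed adjoint arc of $\alpha$. A pair $(\beta,\omega)$ is in $\M_{i-1}$ if every $z\in\operatorname{supp}\omega$ is in $\M_i$ and its control $\alpha$ satisfies
\begin{equation}\label{eq:succ}
\alpha^-=\beta,\qquad W_i(\alpha)=W_{i-1}(\beta),\qquad\la H_i(z)-\opt_iH_i(z),\alpha\ra=0 .
\end{equation}
\end{defn}

The first two conditions say that $\alpha$ is a best reply to $\beta$. The integrand in the third has constant sign, so it vanishes $\alpha(t)$-a.e.\ for a.e.\ $t$.

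A multiplier $z_1\in\M_1$ generates a \emph{random play}: given $z_i=(\alpha_i,\omega_i)$, draw $z_{i+1}$ with law $\omega_i$, and stop at $z_N=(\alpha_N,\hat k)$. If $\F_i$ is the $\sigma$-field generated by $z_1,\dots,z_i$, then \eqref{eq:H} becomes
\begin{equation}\label{eq:cond}
H_{i-1}(z_{i-1})=\E[\,\opt_iH_i(z_i)\mid\F_{i-1}] .
\end{equation}

\section{Perturbed Problems}

The $j$-th perturbed problem has mollified data and discrete controls. Its values $W_i^j:\Q_i^j\to\R$ are defined by \eqref{eq:W}, with $\hat h^j,\hat y^j,\Q_i^j$ in place of $\hat h,\hat y,\Q_i$. By \eqref{eq:var}, $W_N^j$ is $C^1$. All the $W_i^j$ are Lipschitz, because $W_{i-1}^j(\beta)$ is the optimum of $W_i^j(\beta\otimes\pi)$ over discrete $\pi$, and each map $\beta\mapsto\beta\otimes\pi$ is an $\ell^1$ isometry.

Let $A^j$ be the operator which averages in time over each cell, and let $\opt_i^j$ be the pointwise optimum over $U_i^j$. Define continuous maps $H_i^j:\Omega_i\to X_i$ by
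\[
H_N^j(\alpha,\hat k)=A^j\big[\hat k\hat f^j(\cdot,\hat y^j(\alpha),\cdot)\big],\qquad H_{i-1}^j(\beta,\omega)=\int\opt_i^jH_i^j(z)\,\omega(dz).
\]
Finally let $\M_N^j=\{(\alpha,\hat k^j(\alpha)):\alpha\in\Q_N^j\}$, and define $\M_{i-1}^j$ from $\M_i^j$ as in definition \ref{def:mult}, using $W^j$, $H^j$ and $\opt^j$.

\begin{lem}\label{lem:conv}
For $1\le i\le N$:
\begin{itemize}
\item[(i)] if $\alpha^j\in\Q_i^j$ and $\alpha^j\to\alpha$ along $J$, then $W_i^j(\alpha^j)\to W_i(\alpha)$;
\item[(ii)] $H_i^j\to H_i$ uniformly on $\Omega_i$;
\item[(iii)] if $z^j\in\M_i^j$ and $z^j\to z$ along $J$, then $z\in\M_i$;
\item[(iv)] each $\M_i^j$ is compact.
\end{itemize}
\end{lem}

\begin{proof}
Each statement is proved downwards from $i=N$.

(i) For $i=N$ use the estimate on the trajectories. The induction step is that of proposition \ref{prop:proper}, with the discrete case of lemma \ref{lem:lift}.

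(ii) The operators $A^j$ and $\opt_i^j$ are $1$-Lipschitz and converge pointwise to the identity and to $\opt_i$. They therefore converge uniformly on the compact sets $H_N(\Omega_N)$ and $H_i(\Omega_i)$. The claim follows from
\[
\|H_N^j(z)-A^jH_N(z)\|=O(1/j),\qquad\sup\|H_{i-1}^j-H_{i-1}\|\le\sup\|\opt_i^jH_i^j-\opt_iH_i\| .
\]

(iii) For $i=N$ this is the definition of a relaxed adjoint arc. Let $(\beta^j,\omega^j)\in\M_{i-1}^j$ tend to $(\beta,\omega)$. Any $z\in\operatorname{supp}\omega$ is a limit of points $z^j\in\operatorname{supp}\omega^j\subset\M_i^j$, so $z\in\M_i$. By (i) and (ii), the three equalities \eqref{eq:succ} for $z^j$ pass to the limit.

(iv) The same argument with $j$ fixed shows that $\M_i^j$ is closed.
\end{proof}

\section{Preliminary Results}

The following lemma is the central step. It shows that every generalized gradient of a perturbed value is the Hamiltonian of a multiplier.

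\begin{lem}\label{lem:key}
Let $\alpha\in\Q_i^j$ and $\xi\in\partial W_i^j(\alpha)$. Then there is $z\in\M_i^j$ with control $\alpha$ such that
\[
\xi(\alpha'-\alpha)=\la H_i^j(z),\alpha'-\alpha\ra\qquad\text{for all }\alpha'\in\Q_i^j .
\]
\end{lem}

\begin{proof}
For $i=N$ this is \eqref{eq:var}, since $\alpha'-\alpha$ is constant on cells. Assume the statement for some $i\ge2$. We prove it for $i-1$ when $i$ is even; for odd $i$, exchange maxima and minima.

First let $\beta$ be a point of differentiability of $W_{i-1}^j$ in the relative interior of $\Q_{i-1}^j$. Write $DW_{i-1}^j(\beta)=\la g,\cdot\ra$, with $g(t,u_{[i-1]})$ constant in $t$ on each cell. Let $\alpha\in\Q_i^j$ be a best reply to $\beta$. The function
\[
\alpha'\mapsto W_i^j(\alpha')-W_{i-1}^j((\alpha')^-)
\]
is nonpositive on $\Q_i^j$ and vanishes at $\alpha$. By lemma \ref{lem:fermat} and the induction hypothesis, there is $z\in\M_i^j$ with control $\alpha$ such that
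\[
\la H_i^j(z)-g,\alpha'-\alpha\ra\le0\qquad\text{for all }\alpha'\in\Q_i^j .
\]
Thus $\alpha(t)$ is concentrated on the points where $H_i^j(z)(t,\cdot)-g(t,\cdot)$ attains its maximum $c(t)$ over the whole grid. Since $\beta$ is in the relative interior, $\beta(t)$ gives positive mass to every grid point $u_{[i-1]}$. Each of them can therefore be completed to a maximum point $(u_{[i-1]},u_i)$. Consequently
\[
\opt_i^jH_i^j(z)=g+c\quad\text{on the grid},\qquad\la H_i^j(z)-\opt_i^jH_i^j(z),\alpha\ra=0 .
\]
So $(\beta,\delta_z)\in\M_{i-1}^j$. Its Hamiltonian represents $DW_{i-1}^j(\beta)$, because $c$ depends only on $t$ and vanishes on differences of controls.

Now let $\beta\in\Q_{i-1}^j$ be arbitrary. Since $\M_{i-1}^j$ is compact and $H_{i-1}^j$ is continuous, every limit of gradients at interior points tending to $\beta$ is represented by some $(\beta,\omega)\in\M_{i-1}^j$. The set of $\omega$ with $(\beta,\omega)\in\M_{i-1}^j$ is convex, and $H_{i-1}^j$ is affine in $\omega$. Hence all of $\partial W_{i-1}^j(\beta)$ is represented.
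\end{proof}

To let the number of moves grow we need a variant of the tightness criterion of Meyer and Zheng \cite{MZ}.

\begin{lem}\label{lem:tight}
Let $B$ be a separable Banach space, and let $Y^q$ be random elements of $L^1(T;B)$ with tight laws and with $\|Y^q(t)\|$ bounded by a common constant. Let $(\mathcal G_t^q)_{t\in T}$ be piecewise constant filtrations. Then the random functions $t\mapsto\E[Y^q(t)\mid\mathcal G_t^q]$ have tight laws in $L^1(T;B)$.
\end{lem}

\begin{proof}
Given $\varepsilon>0$, there are finitely many bounded functions $e_\nu$, and random elements $\tilde Y^q$ taking only these values, such that $\E\|Y^q-\tilde Y^q\|_{L^1}\le\varepsilon$ for all $q$. Conditioning preserves this bound, and
\[
\E[\tilde Y^q(t)\mid\mathcal G_t^q]=\sum_\nu M_\nu^q(t)e_\nu(t),\qquad M_\nu^q(t)=\mathbb P(\tilde Y^q=e_\nu\mid\mathcal G_t^q).
\]
A martingale $M$ with values in $[0,1]$ satisfies
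\[
\E\int_0^{1-s}|M(t+s)-M(t)|^2dt=\int_0^{1-s}\big(\E M(t+s)^2-\E M(t)^2\big)dt\le s .
\]
Hence $\E\iint|M(t)-M(t')|^2|t-t'|^{-3/2}dt\,dt'\le4$. Since the Sobolev space $H^{1/4}(0,1)$ embeds compactly in $L^1$, the $M_\nu^q$ have tight laws. Our family is thus within $\varepsilon$ in mean of a tight family, for every $\varepsilon$. Its laws are totally bounded in the Prokhorov metric, and so are tight.
\end{proof}

\section{Main Theorems}

\begin{thm}\label{thm:main}
Assume H1)--H3) and let $\bar\sigma$ solve $(HP)$. Then there exist $l_0\ge0$, $l_1\in\R^r$, $l_2\ge0$, controls $\sigma^j\to\bar\sigma$ indexed by a set $J$, and a multiplier $z_1=(\bar\sigma,\omega)\in\M_1$ such that:
\begin{itemize}
\item[i)] the uniform limit $Z=\lim_JZ^j(\sigma^j)$ and the limits $\mathcal H_\nu=\lim_J\partial_xh_\nu^j(y^j(\sigma^j)(1))$, $\nu=0,1$, exist;
\item[ii)] $l_0+|l_1|+l_2=1$ and $l_2W_1(\bar\sigma)=0$.
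\end{itemize}
Define
\[
k(t)=(l_0\mathcal H_0+l_1\mathcal H_1)Z(t),\qquad H(t,u)=k(t)f(t,y(\bar\sigma)(t),u)+l_2H_1(z_1)(t,u).
\]
Then
\begin{itemize}
\item[iii)] $\displaystyle\int H(t,u)\,\bar\sigma(t)(du)=\min_{u\in U_1}H(t,u)$ for a.e.\ $t$.
\end{itemize}
Along the random play generated by $z_1$, almost surely, $\hat k$ is a relaxed adjoint arc of $\alpha_N$ and, for $i=2,\dots,N$:
\begin{itemize}
\item[iv)] $\alpha_i^-=\alpha_{i-1}$ and $W_i(\alpha_i)=W_1(\bar\sigma)$;
\item[v)] for a.e.\ $t$, $\alpha_i(t)$ is concentrated on the points $u_{[i]}$ such that $u_i$ minimizes ($i$ odd) or maximizes ($i$ even) $H_i(z_i)(t,u_{[i-1]},\cdot)$ over $U_i$.
\end{itemize}
If instead $\bar\sigma$ solves $(HG)$, in particular if it solves $(OG)$, there is $z_1=(\bar\sigma,\omega)\in\M_1$ for which iii)--v) hold with $H=H_1(z_1)$.
\end{thm}

\begin{proof}
\textbf{Step 1: penalization.} Write $\Phi_\nu(\sigma)=h_\nu(y(\sigma)(1))$ and $\Phi_\nu^j(\sigma)=h_\nu^j(y^j(\sigma)(1))$, so that $\Phi_\nu^j\to\Phi_\nu$ uniformly. Let $(g_\nu)$ be dense in the unit ball of $X_1$, and set
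\[
d(\sigma)=\sum_{\nu\ge1}2^{-\nu}\la g_\nu,\sigma-\bar\sigma\ra^2,\qquad R^j(\sigma)=|\Phi_1^j(\sigma)|^2+\big(W_1^j(\sigma)^+\big)^2 .
\]
The function $d$ is continuous and vanishes only at $\bar\sigma$. Lemma \ref{lem:lift} with $i=1$ gives $\bar\sigma^j\in\Q_1^j$ tending to $\bar\sigma$, and $R^j(\bar\sigma^j)\to0$ by lemma \ref{lem:conv}(i). Choose positive $\kappa_j\to\infty$ with $\kappa_jR^j(\bar\sigma^j)\to0$, and let $\sigma^j$ minimize $\Phi_0^j+d+\kappa_jR^j$ over $\Q_1^j$.

Comparison with $\bar\sigma^j$ shows that $R^j(\sigma^j)\to0$, and that each cluster point $\sigma$ of $(\sigma^j)$ satisfies $\Phi_0(\sigma)+d(\sigma)\le\Phi_0(\bar\sigma)$. By lemma \ref{lem:conv}(i), $\sigma$ is feasible for $(HP)$. Hence $d(\sigma)=0$, and $\sigma^j\to\bar\sigma$. It follows that the gradient
\[
\rho^j=\sum_\nu2^{1-\nu}\la g_\nu,\sigma^j-\bar\sigma\ra g_\nu
\]
of $d$ at $\sigma^j$ tends to zero in $X_1$.

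\textbf{Step 2: perturbed conditions.} Let $(l_0^j,l_1^j,l_2^j)$ be the positive multiple of
\[
\big(1,\ 2\kappa_j\Phi_1^j(\sigma^j),\ 2\kappa_jW_1^j(\sigma^j)^+\big)
\]
for which $l_0^j+|l_1^j|+l_2^j=1$. Put $k^j=(l_0^j\partial_xh_0^j+l_1^j\partial_xh_1^j)Z^j(\sigma^j)$, the derivatives being evaluated at $y^j(\sigma^j)(1)$. The only nonsmooth term in the penalized cost is $\phi=\kappa_j((W_1^j)^+)^2$, and
\[
\partial\phi(\sigma^j)=2\kappa_jW_1^j(\sigma^j)^+\,\partial W_1^j(\sigma^j).
\]
By lemmas \ref{lem:fermat} and \ref{lem:key}, there is $z^j=(\sigma^j,\omega^j)\in\M_1^j$ such that
\begin{equation}\label{eq:disc}
\big\la k^jf^j(\cdot,y^j(\sigma^j),\cdot)+l_2^jH_1^j(z^j)+l_0^j\rho^j,\ \sigma-\sigma^j\big\ra\ge0\qquad\text{for all }\sigma\in\Q_1^j .
\end{equation}

\textbf{Step 3: passage to the limit.} The arcs $Z^j(\sigma^j)$ are bounded and equi-Lipschitz, the derivatives of $h_0^j,h_1^j$ are bounded, and $\Omega_1$ is compact. So there is $J$ along which i) holds, $(l_0^j,l_1^j,l_2^j)\to(l_0,l_1,l_2)$ and $z^j\to z_1=(\bar\sigma,\omega)$. If $W_1(\bar\sigma)<0$, then $l_2^j=0$ for large $j$. This gives ii). By lemma \ref{lem:conv}(iii), $z_1\in\M_1$, and the assertions on the random play follow from definition \ref{def:mult}.

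By lemma \ref{lem:conv}(ii), the integrand in \eqref{eq:disc} tends to $H$ in $X_1$. Every $\sigma\in\Q_1$ is a limit of elements of $\Q_1^j$, so $\la H,\sigma-\bar\sigma\ra\ge0$ for all $\sigma\in\Q_1$. Taking for $\sigma$ a measurable selection of minimum points of $H(t,\cdot)$, we obtain iii).

For $(HG)$, let $\sigma^j$ minimize $W_1^j+d$ over $\Q_1^j$. Again $\sigma^j\to\bar\sigma$, \eqref{eq:disc} holds with the integrand $H_1^j(z^j)+\rho^j$, and Step 3 applies. Solutions of $(OG)$ solve $(HG)$ by proposition \ref{prop:proper}.
\end{proof}

We now let the number of moves tend to infinity. Consider two players, with compact metric control sets $U$ and $V$, the dynamics $\dot{\hat y}=\hat f(t,\hat y,u,v)$ and the payoff $\hat h(\hat y(1))$. Fix a preview time $\tau\in[0,1]$. For $q$ a power of $2$, divide $T$ into equal cells $I_0,\dots,I_{q-1}$. The minimizer chooses a measurable $u$ on $I_\nu$ at the date $\nu/q$. The maximizer chooses $v$ on $I_\nu$ at the date $(\nu+\lceil q\tau\rceil)/q$. Each knows all earlier moves, and at equal dates the minimizer moves first. Let $\mathcal V_q$ be the value of this game.

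If each move is split into two halves, the games $q$ and $2q$ have the same moves. A move of the maximizer which precedes a move of the minimizer in the first game also does so in the second, because $\lceil2q\tau\rceil\le2\lceil q\tau\rceil$. Since $\sup\inf\le\inf\sup$, we have $\mathcal V_{2q}\le\mathcal V_q$. We define the value with preview $\tau$ by $\mathcal V(\tau)=\lim_q\mathcal V_q$. Then $\mathcal V(1)$ is the adverse value $\inf_u\sup_v\hat h(\hat y(1))$, and $\mathcal V(0)$ is Friedman's upper value of the differential game \cite{F}.

\begin{thm}\label{thm:preview}
Assume H1)--H3) and let $\tau\in[0,1]$. There exist a probability space with a filtration $(\F_s)_{0\le s\le1+\tau}$, a random control $\alpha:T\to\rpm(U\times V)$ with marginal $\sigma$ on $U$, and a random relaxed adjoint arc $\hat k$ of $\alpha$ such that:
\begin{itemize}
\item[i)] $\sigma|_{[0,t]}$ is $\F_t$-measurable and $\alpha|_{[0,t]}$ is $\F_{t+\tau}$-measurable, for every $t\in T$;
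\item[ii)] $\hat h(\hat y(\alpha)(1))=\mathcal V(\tau)$ almost surely.
\end{itemize}
Define
\begin{equation}\label{eq:GH}
\begin{aligned}
G(t,u,v)&=\E[\hat k(t)\hat f(t,\hat y(\alpha)(t),u,v)\mid\F_{t+\tau}],\\
H(t,u)&=\E[\max_{v\in V}G(t,u,v)\mid\F_t].
\end{aligned}
\end{equation}
Then
\begin{itemize}
\item[iii)] for a.e.\ $t$, almost surely, $\alpha(t)$ is concentrated on the pairs $(u,v)$ such that $u$ minimizes $H(t,\cdot)$ and $v$ maximizes $G(t,u,\cdot)$.
\end{itemize}
\end{thm}

\begin{proof}
\textbf{Step 1: the game with $q$ cells.} Assign a player to each move, and insert players with one-point control sets where needed to make minimizers and maximizers alternate. On $I_\nu$ let the dynamics depend only on the two players $i_\nu<i'_\nu$ who choose $u$ and $v$ there. This is a game $(OG)$ with value $\mathcal V_q$ and with the same constant $L$.

Apply theorem \ref{thm:main} to a solution of its hyperrelaxation, and let $(\F_i^q)$ be the filtration of the random play. For $t\in I_\nu$, let $\alpha^q(t)$ be the marginal of $\alpha_N(t)$ on the coordinates $i_\nu,i'_\nu$, and $\sigma^q(t)$ its marginal on $U$. Trajectories and adjoint arcs depend only on $\alpha^q$, so the final arc $\hat k^q$ of the play is a relaxed adjoint arc of $\alpha^q$. Put $Y^q=\hat k^q\hat f(\cdot,\hat y(\alpha^q),\cdot)$.

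For $t\in I_\nu$ all but two of the optimizations in \eqref{eq:cond} are trivial. By the tower property, the Hamiltonians of players $i'_\nu$ and $i_\nu$ at time $t$ are
\[
G^q(t)=\E[Y^q(t)\mid\F^q_{i'_\nu}],\qquad H^q(t)=\E[\max_vG^q(t)\mid\F^q_{i_\nu}].
\]
Theorem \ref{thm:main} and proposition \ref{prop:proper} give, almost surely,
\begin{equation}\label{eq:closed}
\begin{gathered}
\hat h(\hat y(\alpha^q)(1))=\mathcal V_q,\\
\la H^q-\min_uH^q,\sigma^q\ra=0,\qquad\la G^q-\max_vG^q,\alpha^q\ra=0 .
\end{gathered}
\end{equation}

\textbf{Step 2: convergence in law.} The variables $\alpha^q$, $\hat k^q$ and $Y^q$ take values in fixed compact sets. Lemma \ref{lem:tight}, applied to $Y^q$ and then to $\max_vG^q$, shows that $G^q$ and $H^q$ have tight laws. Along a subsequence, $(\alpha^q,\hat k^q,G^q,H^q)$ therefore converges in law to some $(\alpha,\hat k,G,H)$. The conditions \eqref{eq:closed} and the property of being a relaxed adjoint arc are closed, so they hold in the limit. This proves ii), and iii) for these $G$ and $H$. It remains to obtain i) and \eqref{eq:GH}.

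\textbf{Step 3: the filtration.} Let $\Xi_s$ consist of the restrictions of $\sigma,H$ to the times $t\le s$ and of $\alpha,G$ to the times $t\le s-\tau$. Let $\F_s$ be generated by $\Xi_s$ and the null sets. Then i) holds, and for $s>0$ the field $\F_s$ is generated by the $\F_{s'}$ with $s'<s$.

Fix $t'<t''$ in $T$ and $s<t'+\tau$. In the game with $q$ cells, the analogous variable $\Xi_s^q$ is measurable for the field of the last move with date at most $s+1/q$. For large $q$, this move precedes all those which choose $v$ on $[t',t'']$. Hence
\[
\E\Big[\Psi(\Xi_s^q)\int_{t'}^{t''}(G^q-Y^q)\,dt\Big]=0
\]
for every bounded continuous $\Psi$. The identity passes to the limit, with $Y=\hat k\hat f(\cdot,\hat y(\alpha),\cdot)$.

Regard $G$ and $Y$ as integrable maps from $T$ to $L^1(\mathbb P;C(U\times V))$, and let $t\in(0,1)$ be a Lebesgue point of both. Taking $t'=t$ and $t''\downarrow t$, we get $\E[G(t)-Y(t)\mid\F_s]=0$ for all $s<t+\tau$, and so for $s=t+\tau$. Also $G(t)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\int_{t-\varepsilon}^tG$ is $\F_{t+\tau}$-measurable. This is the first identity in \eqref{eq:GH}. The second follows in the same way, using $H^q-\max_vG^q$ and $s<t'$.
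\end{proof}

\noindent\textbf{Comments:}
\begin{enumerate}
\item For $N=2$, $l_2\omega$ plays the role of the measure in \cite{W72,P}, and $H$ has the form found there. The new content of theorem \ref{thm:main} is the case $N\ge3$. No denumerable family of controls enters the statement, and the optima in \eqref{eq:H} are taken at all values $u_{[i-1]}$, including those which the play never uses.

\item In the statements of \cite{P} the reply is held fixed while $j\to\infty$, whereas our controls $\alpha^j$ vary with $j$. Condition v) requires this. If $\dot{\hat y}=u_2\in[-1,1]$, $\hat y(0)=0$ and $\hat h(x)=\min(x,-2x)$, the best replies end at $0$. There $\partial_x\hat h^j=-1/2$, and this adjoint arc would force $u_2\equiv-1$.

\item For $\tau=0$ the state is adapted, so $G=p(t)\hat f$ with $p(t)=\E[\hat k(t)\mid\F_t]$. Condition iii) of theorem \ref{thm:preview} is then the pointwise min-max condition of differential games, for the optional projection of an adjoint arc. Related stochastic characteristics for nonconvex Hamilton--Jacobi equations were obtained by vanishing viscosity in \cite{E,CGT}. Our argument uses no such equation, which is why it applies for every $\tau$.

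\item With constraints, theorem \ref{thm:main} concerns solutions of $(HP)$, and a solution of $(OP)$ need not be one. Theorem \ref{thm:preview} provides one random play that attains the value; it is not a condition on a prescribed strategy.
\end{enumerate}

\section{An Example}\label{sec:ex}

We show that all the expectations in \eqref{eq:cond} are needed. The construction rests on the hedging identity
\[
\min_x\max_{s=\pm1}[\gamma(s)+sx]=\tfrac12(\gamma(1)+\gamma(-1)),
\]
familiar from game-theoretic probability \cite{SV}.

For $\xi=(\xi_2,\dots,\xi_N)\in\{-1,1\}^{N-1}$, let $g(\cdot,\xi)\in X_N$ be arbitrary functions with $|g|\le1$. Define
\[
g_N=g,\qquad g_{i-1}(\cdot,\xi_2,\dots,\xi_{i-1})=\frac12\sum_{\xi_i=\pm1}\opt_ig_i(\cdot,\xi_2,\dots,\xi_i)\quad(2\le i\le N).
\]
Besides $u_i$, give player $i$ a control $a_i\in[-2,2]$ if $i<N$, and a control $c_i\in[-1,1]$ if $i>1$. Consider the game with zero initial state,
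\[
\dot x_i=a_i,\qquad\dot s_i=c_i,\qquad\dot\eta_\xi=g(t,u_{[N]},\xi),
\]
and the polynomial payoff
\[
\hat h=\sum_\xi\eta_\xi\prod_{i=2}^N\frac{1+\xi_is_i}{2}+\sum_{i=2}^N(-1)^i\big[s_ix_{i-1}+4(s_i^2-1)\big].
\]
A smooth cutoff away from the reachable set ensures H3). From now on $x_i$ and $s_i$ denote final values.

\begin{prop}\label{prop:ex}
The value of this game is $\int_0^1\min_{u_1}g_1(t,u_1)\,dt$. A relaxed control on $U_1$ is the marginal of an optimal first move if and only if it is concentrated on the minimum points of $g_1(t,\cdot)$ for a.e.\ $t$.

For every multiplier satisfying theorem \ref{thm:main}, $s_2,\dots,s_N$ are independent fair signs, and the part of $H_1$ which depends on $u_1$ is $g_1$. Thus the random play branches at every level, and the condition on $u_1$ in the theorem is also sufficient.
\end{prop}

\begin{proof}
In effect, player $i$ chooses independently the numbers $x_i\in[-2,2]$ and $s_i\in[-1,1]$ and a hyperrelaxed control on $U_i$. Apart from the term $4(-1)^i(s_i^2-1)$, the payoff is $3$-Lipschitz in $s_i$, and so is $W_i$. Since $4(1-s_i^2)\ge4(1-|s_i|)$, every best reply has $s_i=\pm1$.

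We claim that, when $s_2,\dots,s_i$ are signs,
\[
W_i(\alpha)=\la g_i(\cdot,s_2,\dots,s_i),\alpha\ra+\sum_{\nu=2}^i(-1)^\nu s_\nu x_{\nu-1}+(-1)^{i+1}|x_i-\Delta_i| .
\]
Here $\Delta_i\in[-1,1]$ depends only on these signs and on the marginal of $\alpha$ on $U_{[i]}$, and the last term is absent for $i=N$. The case $i=N$ is clear. Given the formula for $i\ge2$, player $i$ takes $x_i=\Delta_i$ if $i<N$, and optimizes $u_i$ pointwise. It remains to optimize $\gamma(s_i)+(-1)^is_ix_{i-1}$ over $s_i=\pm1$, where
\[
\gamma(s)=\la\opt_ig_i(\cdot,s_2,\dots,s_{i-1},s),\alpha^-\ra .
\]
The result is $\frac12(\gamma(1)+\gamma(-1))+(-1)^i|x_{i-1}-\Delta_{i-1}|$, with $\Delta_{i-1}=\frac12(-1)^i(\gamma(-1)-\gamma(1))$. This proves the claim. The case $i=1$ gives the value and the optimal first moves. We also see that $|x_i|\le1$ on every optimal play.

The adjoint arc of an optimal play is the constant $\partial_x\hat h(\hat y(1))$. Hence
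\[
H_N=g(t,u_{[N]},s_2,\dots,s_N)+\sum_{i<N}(-1)^{i+1}s_{i+1}a_i+\text{terms linear in }c_2,\dots,c_N .
\]
The recursion \eqref{eq:cond} acts on these summands separately. The coefficient of $a_i$ in $H_i$ is therefore $(-1)^{i+1}\E[s_{i+1}\mid\F_i]$, which is independent of $t$. If it were nonzero, the pointwise condition would force $|x_i|=2$. So $\E[s_{i+1}\mid\F_i]=0$ for all $i<N$. The signs are thus independent and fair, and the first summand of $H_i$ is $g_i(\cdot,s_2,\dots,s_i)$.
\end{proof}

For instance, let $N=3$, $U_1=[0,1]$, $U_2=U_3=\{-1,1\}$ and
\[
10\,g=(u_1-1)^2+u_1(2\xi_2u_2+5\xi_3u_2+\xi_3u_3).
\]
Then $10\,g_1=(u_1-1)^2+u_1$, and the optimal control is $u_1\equiv1/2$. Both simpler arrangements of \eqref{eq:three} exclude it.

Suppose first that one average is placed in front of $\max_{u_2}\min_{u_3}$, as the two-player theory suggests. For any probability measure on optimal plays, the function to be minimized in $u_1$ is a positive multiple of
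\[
(u_1-1)^2+u_1\big(\E|2s_2+5s_3|-1\big).
\]
Since $|2s_2+5s_3|\ge3$, its only minimum point is $u_1=0$.

Suppose next that the Hamiltonian is averaged before any player optimizes it. The pointwise conditions for $a_1$ and $a_2$ then force $\E s_2=\E s_3=0$, and the only minimum point is $u_1=1$.

\end{document}
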